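# Endpoint Rigidity of Schrödinger Bridges: Bounded References Cannot Imitate a Metric, and Time-Analytic Hyperbolic Bridges Are Determined by Their Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric Schrödinger bridge is specified by a metric, a reference drift, and a state cost. We ask what can be recovered from the joint law of the two endpoints of a single bridge. Throughout, metrics are time-independent and of bounded geometry, drifts and costs are smooth and bounded with all their derivatives, and endpoint marginals have positive densities. We prove that the endpoint coupling determines the metric, with the noise level absorbed into it, even though the drift and cost are unknown and time-dependent. For references that are also analytic in time, we prove that on hyperbolic space of dimension at least two the coupling determines the entire path law, with no gradient structure and no decay at infinity. This last statement is false in Euclidean space. On an arbitrary manifold of bounded geometry, it holds among time-analytic references whose drifts are gradients of bounded functions. The proofs rest on a logarithmic convexity estimate with arbitrarily small loss and on contraction along horospheres. The results concern exact identification; we do not prove stability or sampling rates.

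## 1 Introduction

Schrödinger bridges infer unobserved motion from populations observed at two times. The inferred motion depends on the reference process. HyRef-SB (Anonymous, 2027) builds this process from a hyperbolic metric, a learned time-dependent drift, and a support cost. Its ablations suggest that the metric and the drift make separate contributions, and one of its experiments uses lineage information that pairs initial with terminal states.

Two questions arise. Is the metric a separate ingredient, or could a well-chosen drift reproduce its effect? And once the endpoints are paired, is the motion between them still undetermined?

Marginals cannot answer either question. The construction behind Proposition 5.3 of that paper realizes a regular flow of marginals in any prescribed geometry by adjusting the drift. Its Proposition C.10 shows that reweighting a reference by functions of the two endpoints leaves the bridge unchanged. We prove converses to the latter statement.

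Time dependence is the main obstacle. For a reversible autonomous diffusion, the generator is the logarithm of the transition operator. A time-dependent reference has no such formula, and its drift can stretch spatial frequencies just as a change of metric does. A linear drift in Euclidean space does exactly imitate a different metric (Example 5.1).

We make three contributions. All concern smooth references that are bounded with their derivatives, on manifolds of bounded geometry, with positive endpoint densities.

1. One coupling determines the metric, whatever the time-dependent drift and cost may be (Theorem 4.1).
2. On hyperbolic space of dimension at least two, one coupling determines the whole path law among time-analytic references (Theorem 4.3). Euclidean space lacks this property.
3. On every manifold, including hyperbolic–Euclidean products, the path law is determined among time-analytic references whose drifts are gradients of bounded functions (Theorem 4.4).

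## 2 Related Work

**Bridges and references.** Optimal bridges are endpoint reweightings of their references (Léonard, 2014; Nutz, 2021). Diffusions with equal pinned path laws are classified by their reciprocal characteristics (Clark, 1991). That theory starts from the pinned laws, whereas we start from a two-time law. Inverse optimal transport recovers a static cost from a coupling (see Peyré et al., 2026). We ask whether that cost determines the dynamics that produced it.

**Identification of diffusions.** Gobet et al. (2004) and Nickl (2024) identify autonomous reversible diffusions from a fixed-lag transition operator. They treat one dimension and scalar diffusivities in several dimensions, respectively, using spectral methods. Albeverio and Marinelli (2004) reconstruct gradient drifts from transition probabilities with known diffusion coefficient. Lavenant et al. (2024) and Guan et al. (2024) use many temporal marginals, with gradient or linear structure.

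**Initial-to-final problems.** The closest results recover a time-dependent potential from the initial-to-final map. Caro and Ruiz (2023) treat the Schrödinger equation and Alberola et al. (2026) the heat equation. Both work in $\mathbb R^n$, $n\ge2$, with known metric and super-exponentially decaying potentials. They need no analyticity, so our theorems do not contain theirs. We allow an unknown metric, a drift, curved spaces, unknown endpoint weights, and coefficients without decay.

**Methods.** Our convexity estimate sharpens those of Agmon and Nirenberg (1967) and Bardos and Tartar (1973). It uses the geodesic averaging that Sjöstrand (2000) applied to damped waves. Recovering a Taylor series at a boundary and continuing analytically follows Kohn and Vogelius (1984) and Lee and Uhlmann (1989). Pairing exponential solutions in an integral identity follows Sylvester and Uhlmann (1987).

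## 3 Preliminaries

Let $M$ be a connected manifold of dimension $d$ without boundary. A complete metric has *bounded geometry* if its injectivity radius is positive and its curvature tensor is bounded together with all covariant derivatives. We write $C_b^\infty$ for smooth fields that are bounded with all their time and covariant derivatives.

**Definition 3.1 (Admissible reference).** An admissible reference is a triple $(g,b,V)$. Here $g$ is a time-independent metric of bounded geometry, and the drift $b$ and state cost $V$ belong to $C_b^\infty([0,1]\times M)$ with respect to $g$. It is *time-analytic* if, at each point, $b$, $V$, and each of their spatial derivatives are real-analytic functions of $t\in[0,1]$.

Since $\sigma^2\Delta_g=\Delta_{g/\sigma^2}$, we absorb the noise level $\sigma$ into $g$. A drift network with analytic activations and time features, multiplied by a smooth compactly supported spatial cutoff, is an admissible time-analytic drift.

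Let $R$ be the diffusion with generator $\frac12\Delta_g+b_t\cdot\nabla$ and a positive initial density. Write $Z$ for the canonical path.

**Definition 3.2 (Bridge and coupling).** A bridge of $(g,b,V)$ is a probability law

$$dP=f(Z_0)\,h(Z_1)\exp\Big(-\int_0^1V(t,Z_t)\,dt\Big)\,dR$$

with $f,h>0$ almost everywhere. Its *coupling* $P_{01}$ is the law of $(Z_0,Z_1)$.

Consider minimizing $\mathrm{KL}(P\|R)+\mathbb E_P\int_0^1V\,dt$ under two marginal constraints. If the marginals have positive densities and the minimum is finite, the minimizer has the form above (Nutz, 2021). When $V=0$, the law $R$ itself is a bridge.

The *pinned laws* $P(\cdot\mid Z_0=x,Z_1=y)$ depend only on the reference. Together with the coupling they determine $P$.

## 4 Theoretical Analysis: Metric, Reference, and Paths

In this section, $P$ and $P'$ are bridges of admissible references $(g,b,V)$ and $(g',b',V')$ on $M$. No relation between $g$ and $g'$ is assumed. Proofs are in Appendices B–D.

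**Theorem 4.1 (The coupling determines the metric).** *If $P_{01}=P'_{01}$, then $g=g'$.*

The equality is pointwise, and not merely up to isometry. Metrics that differ only on a small open set are therefore distinguished.

**Corollary 4.2 (Drift cannot replace curvature).** *Equip $\mathbb R^D$ with the calibrated hyperbolic–Euclidean metric of HyRef-SB, with hyperbolic dimension at least two. No bridge of an admissible reference with this metric has the same coupling as a bridge of an admissible reference with a Euclidean metric.*

Indeed, the calibrated metric is isometric to a product of hyperbolic and Euclidean space, so it has bounded geometry and is not flat.

The key to Theorem 4.1 is Proposition B.1. The classical convexity estimate lets a drift multiply frequencies by a factor that depends on its size. We show that this factor tends to one at high frequency. The rate of stretching is a derivative along the geodesic flow, so for a bounded drift its long averages vanish.

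**Theorem 4.3 (Hyperbolic couplings determine paths).** *Suppose $(M,g)$ is hyperbolic space of any constant negative curvature, $d\ge2$, and both references are time-analytic. If $P_{01}=P'_{01}$, then $P=P'$. Moreover, the two references have the same pinned laws, and hence the same bridge between any pair of marginals.*

The drifts may be large, rotational, and non-decaying. The proof sends particles at high speed from a point at infinity. Horospheres contract toward that point, so derivatives along them record only a short time interval at one end of the path.

**Theorem 4.4 (Gradient references in any geometry).** *Suppose both references are time-analytic, and each drift is the gradient, in its own metric, of a function in $C_b^\infty([0,1]\times M)$. If $P_{01}=P'_{01}$, then $P=P'$ and the references have the same pinned laws.*

This covers closed manifolds and the products used by HyRef-SB. The cost $V$ may also represent an unknown birth and death rate.

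## 5 Examples: Limits of Identification

**Example 5.1 (Boundedness is needed).** On $\mathbb R^d$, take the drift $b(x)=-\theta x$ with $\theta>0$. The only term of the log transition density involving both endpoints is $(\theta/\sinh\theta)\,x\cdot y$. This reference therefore has the same couplings as Brownian motion with variance $\sinh\theta/\theta$. Theorem 4.1 fails for drifts of linear growth.

**Example 5.2 (Flat directions hide motion).** On $\mathbb R^d$, or on any product with a Euclidean factor, let $e$ be a unit Euclidean direction. Compare $b=0$ with $b'_t=2\pi\cos(2\pi t)e$, taking $V=V'=0$. Both references are admissible and time-analytic, and their paths are related by $Z'_t=Z_t+\sin(2\pi t)e$. Their couplings agree and their pinned laws differ.

Thus Theorem 4.3 has no literal Euclidean analogue. Since $b'$ is the gradient of a linear function, the boundedness condition in Theorem 4.4 is also needed.

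## 6 Discussion

The theorems separate two kinds of data. Marginals leave the geometry and the motion undetermined, whereas an exact coupling can determine both. They also give a precise sense in which hyperbolic space is more identifiable than Euclidean space.

Three questions remain open. We do not know whether analyticity can be removed from Theorems 4.3 and 4.4. We do not classify the ambiguities of non-gradient drifts on general manifolds. Finally, our arguments use the coupling on all of $M\times M$ and arbitrarily fine scales. They give no finite-sample guarantee and do not exclude approximate imitation of a metric by a drift.

## 7 Conclusion

For admissible references and positive endpoint densities, one endpoint coupling identifies the metric. Under time analyticity it identifies the complete bridge on hyperbolic space, and on any manifold of bounded geometry when the drifts are gradients of bounded functions.

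# Appendix

Primes always denote the second reference. Unlabeled norms are norms in complex $L^2$, and $H=-\frac12\Delta_g$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

## A Evolution Operators and Endpoint Weights

### A.1 Admissible equations

Call

$$\partial_tu=\tfrac12\Delta_gu+X_t\cdot\nabla u+W_tu\tag{1}$$

*admissible* if $g$ has bounded geometry and $X,W$ are real and in $C_b^\infty$. Let $U(t,s)$ be its evolution operator and $k(t,x;s,y)$ its kernel with respect to Riemannian volume. Put $K=U(1,0)$ and $k(x,y)=k(1,x;0,y)$.

To a reference we attach $X_t=b_{1-t}$ and $W_t=-V_{1-t}$. The Feynman–Kac formula then gives $Kf(x)=\mathbb E_x[e^{-\int V}f(Z_1)]$.

We use the following standard facts about uniformly parabolic equations in bounded geometry.

- The operators $U(t,s)$ are uniformly bounded on every Sobolev space and every $C_b^j$. Their kernels are smooth and positive for $t>s$.
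- For $t-s$ bounded below, the kernel and each spatial derivative are at most $Ce^{-\mathrm{dist}(x,y)^2/C}$ in size. The kernel is uniformly positive when $\mathrm{dist}(x,y)$ is bounded.
- Solutions of at most exponential growth are unique, and bounded solutions obey the maximum principle.

The time-reversed adjoint family $U(1,1-t)^*$ is also generated by an admissible equation.

### A.2 Gauge transformations

Set $\Phi=W-\frac12|X|^2-\frac12\operatorname{div}X$. For a positive solution $u=e^S$, equation (1) becomes

$$\partial_tS=\tfrac12\operatorname{div}(\nabla S+X)+\tfrac12|\nabla S+X|^2+\Phi.\tag{2}$$

Suppose $\nabla\psi,\partial_t\psi\in C_b^\infty$. The substitution $u\mapsto e^{-\psi}u$ gives an admissible equation with

$$X\mapsto X+\nabla\psi,\qquad\Phi\mapsto\Phi-\partial_t\psi,\qquad U(t,s)\mapsto e^{-\psi_t}U(t,s)e^{\psi_s}.\tag{3}$$

The factors $e^{\pm\psi}$ cancel in the finite-dimensional distributions of pinned laws, so these laws are unchanged. The field $E=\partial_tX+\nabla\Phi$ is also unchanged. For a time-analytic reference, $E$ is analytic in $t$ at each point.

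**Lemma A.1 (Factorization).** *If $P_{01}=P'_{01}$, there are smooth positive functions $a,c$ with*

$$k'(x,y)=a(x)\,k(x,y)\,c(y)\qquad\text{for all }x,y.\tag{4}$$

*Proof.* Each coupling has a density equal to its kernel times almost everywhere positive functions of $x$ and of $y$. Hence the cross-ratio $k(x,y)k(\bar x,\bar y)/(k(x,\bar y)k(\bar x,y))$ equals its primed version almost everywhere. By continuity they agree everywhere. Fixing $\bar x,\bar y$ gives (4). ∎

## B Identification of the Metric

### B.1 Logarithmic convexity with arbitrarily small loss

**Proposition B.1.** *Fix an admissible equation and $\varepsilon>0$, and let $\theta(t)=(e^{\varepsilon t}-1)/(e^\varepsilon-1)$. There is $C_\varepsilon$ such that every $L^2$ solution satisfies*

$$\|u(t)\|\le C_\varepsilon\|u(0)\|^{1-\theta(t)}\|u(1)\|^{\theta(t)},\qquad0\le t\le1.\tag{5}$$

*Proof.* We use the uniform pseudodifferential calculus on manifolds of bounded geometry (Kordyukov, 1991; Shubin, 1992). In this calculus:

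- operators of order zero are bounded on Sobolev spaces;
- a commutator has order one less than the product, with principal symbol $-i$ times the Poisson bracket;
- a symmetric operator of order two with principal symbol at least $c_0|\xi|^2$, $c_0>0$, is bounded below (Gårding's inequality).

*Step 1: averaging.* Write (1) as $\partial_tu+Hu+Au=R_0u$. Here $A=-(X\cdot\nabla+\frac12\operatorname{div}X)$ is skew-symmetric and $R_0$ is bounded. The principal symbol of $A$ is $-i|\xi|\beta$, where $\beta=\xi(X_t)/|\xi|$.

Let $\mathcal G_s$ be the unit-speed geodesic flow on $T^*M\setminus0$, with generator $G$. For a length $L>0$ and each fixed $t$, define

$$q=-\int_0^L\Big(1-\frac sL\Big)\beta\circ\mathcal G_s\,ds,\qquad\bar\beta=\frac1L\int_0^L\beta\circ\mathcal G_s\,ds.$$

Integration by parts gives

$$Gq=\beta-\bar\beta,\qquad|G\bar\beta|\le2\sup|X|/L.$$

Choose $L$ so that the last bound is at most $\varepsilon/4$. By bounded geometry, $q$ and $\partial_tq$ are uniform symbols of order zero. Let $Q(t)$ be a self-adjoint quantization of $q$, continuously differentiable in $t$.

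The operator $\bar A=A+[Q,H]$ is skew-symmetric, with principal symbol $i|\xi|(Gq-\beta)=-i|\xi|\bar\beta$. Thus $[H,\bar A]$ is symmetric with principal symbol $-|\xi|^2G\bar\beta$. Gårding's inequality, applied to $\varepsilon H\pm[H,\bar A]$, gives

$$|\langle[H,\bar A]w,w\rangle|\le\varepsilon\langle Hw,w\rangle+C\|w\|^2.\tag{6}$$

Taylor's formula gives

$$e^Q(H+A)e^{-Q}=H+\bar A+\int_0^1e^{rQ}\big([Q,A]+(1-r)[Q,[Q,H]]\big)e^{-rQ}\,dr.$$

Both commutators in the integrand have order zero, and $\partial_te^Q$ is bounded. Hence $w=e^Qu$ satisfies

$$\partial_tw+Hw+\bar Aw=R_1w$$

with $R_1(t)$ uniformly bounded. Also $\|w\|\asymp\|u\|$, with constants depending on $\varepsilon$.

*Step 2: the frequency quotient.* By density, assume that $u(0)\ne0$ lies in every Sobolev space. While $w\ne0$, put $\Lambda=\langle Hw,w\rangle/\|w\|^2$. Then

$$\|w\|^2\,\partial_t\Lambda=-2\|(H-\Lambda)w\|^2-\langle[H,\bar A]w,w\rangle+2\operatorname{Re}\langle R_1w,(H-\Lambda)w\rangle.$$

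By (6) and Cauchy–Schwarz, $\partial_t\Lambda\le\varepsilon\Lambda+C_1$. Moreover, $-\partial_t\log\|w\|=\Lambda+O(1)$. In particular $\Lambda$ stays bounded, so $w$ never vanishes.

The function $e^{-\varepsilon t}(\Lambda+C_1/\varepsilon)$ is nonincreasing. Therefore $I(t)=\int_0^t(\Lambda+C_1/\varepsilon)\,ds$ is a concave function of $\theta(t)$, and $I(t)\ge\theta(t)I(1)$. Since $\log\|w(0)\|-\log\|w(t)\|=I(t)+O_\varepsilon(1)$, inequality (5) follows. ∎

Rescaling time gives the corresponding inequality on any subinterval. We will also use

$$\theta(t)\ge e^{-\varepsilon}t,\qquad1-\theta(1-t)\le e^\varepsilon t.\tag{7}$$

### B.2 Decay rates of wave packets

A *packet* is a family $f_\mu\in C_c^\infty(M)$, indexed by $\mu\to\infty$, with $\|f_\mu\|\asymp1$ and $\|(H-\mu)f_\mu\|=o(\mu)$.

**Lemma B.2.** *Let $f=f_\mu$ be a packet and $K$ the time-one map of an admissible equation.*

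*(a) If $\|z_\mu\|=O(1)$ and $|\langle z_\mu,f\rangle|$ is bounded below by a positive constant, then $\liminf\mu^{-1}\log\|Kz_\mu\|\ge-1$.*

*(b) For every $\delta\in(0,1)$, there are $z_\mu$ with $\|z_\mu-f\|\to0$ and $\|Kz_\mu\|\le e^{-(1-\delta)\mu}\|f\|$.*

*Proof.* Fix $N\ge1$ and put $t=N/\mu$. Since $\|\nabla f\|=O(\sqrt\mu)$, the function $e^{-\mu s}f$ solves (1), and its time-reversed adjoint, with error $o(\mu)$. Duhamel's formula gives

$$U(t,0)f=e^{-N}f+o(1),\qquad U(t,0)^*f=e^{-N}f+o(1).\tag{8}$$

(a) By (8), $\|U(t,0)z_\mu\|\ge c_0e^{-N}$ for large $\mu$, with $c_0>0$ independent of $N$. Inequalities (5) and (7) then give

$$\log\|Kz_\mu\|\ge-e^\varepsilon(1+C/N)\mu,$$

where $C$ depends on $\varepsilon$ but not on $N$. Let $\mu\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$.

(b) Put $\nu=(1-\delta)\mu$. Let $\Pi$ be the spectral projection of $K^*K$ on $(e^{-2\nu},\infty)$, and take $z_\mu=f-\Pi f$. The required bound on $Kz_\mu$ is immediate, so it remains to show that $\Pi f\to0$.

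The vector $h=K(K^*K)^{-1}\Pi f$ satisfies $K^*h=\Pi f$ and $\|h\|\le e^\nu\|\Pi f\|$. Apply (5) to the time-reversed adjoint equation at time $1-t$. With (7), this gives

$$\|U(1,t)^*h\|\le C_\varepsilon\exp(e^\varepsilon\nu t)\,\|\Pi f\|.$$

On the other hand,

$$\|\Pi f\|^2=\langle f,K^*h\rangle=\langle U(t,0)f,U(1,t)^*h\rangle.$$

Using (8), we obtain

$$\limsup_{\mu\to\infty}\|\Pi f\|\le C\exp\big(-N[1-e^\varepsilon(1-\delta)]\big),$$

with $C$ independent of $N$. Choose $\varepsilon$ so that the bracket is positive and let $N\to\infty$. ∎

### B.3 Comparison of the two geometries

**Lemma B.3.** *If (4) holds, then $g\asymp g'$ and $a(x)c(y)\asymp1$ whenever $\mathrm{dist}(x,y)\le1$. If in addition $g=g'$, then $\nabla\log a$, $\nabla\log c$, and $\log(ac)$ belong to $C_b^\infty$.*

*Proof.* The ratio $k(x,y)k(y,x)/(k(x,x)k(y,y))$ is the same for both kernels. It is bounded below when the $g$-distance is bounded, and it decays with the $g'$-distance. Thus every $g$-ball of radius $r$ lies in the concentric $g'$-ball of radius $r'$, with $r'$ independent of the center.

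Fix $x$ and a $g$-unit tangent vector $\zeta$ at $x$. Put $\varphi(y)=\zeta\cdot\nabla_x\log k(x,y)$. We claim that

$$\sup_{y\in B_g(x,r)}|\varphi(y)-\varphi(x)|\ge c_0\tag{9}$$

for constants $r,c_0>0$ independent of $x$ and $\zeta$.

The number $\gamma=\varphi(x)$ is uniformly bounded. For $t>0$, the function

$$w(t,y)=(\zeta\cdot\nabla_x-\gamma)\,k(1,x;1-t,y)$$

solves the time-reversed adjoint equation. Choose $\chi$ supported in a normal ball about $x$, with $\chi(x)=0$, $\zeta\cdot\nabla\chi(x)=1$, and uniform $L^2$ and $C^3$ bounds. Then

$$\int w(t)\chi\,d\mathrm{vol}=\big[(\zeta\cdot\nabla-\gamma)U(1,1-t)\chi\big](x)=1+O(t).$$

So $\|w(t_0)\|$ is uniformly bounded below for a fixed small $t_0$. The kernel estimates bound $\|w(t_0/2)\|$ above. Proposition B.1 on $[t_0/2,1]$ now bounds $\|w(1)\|$ below.

By Gaussian decay, a lower bound persists on $B_g(x,r)$ for a fixed large $r$. Since $w(1,y)=(\varphi(y)-\varphi(x))k(x,y)$ and $\|k(x,\cdot)\|\le C$, claim (9) follows.

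By (4), $\varphi$ differs from $\zeta\cdot\nabla_x\log k'(x,\cdot)$ by a constant. The latter function is bounded by $C|\zeta|_{g'}$ on $B_{g'}(x,r')$. Hence $|\zeta|_{g'}\ge c_0/(2C)$. Exchanging the references proves $g\asymp g'$.

The remaining assertions follow from $a(x)c(y)=k'(x,y)/k(x,y)$ and the kernel bounds near the diagonal. ∎

### B.4 Proof of Theorem 4.1

By Lemma B.3, $\log a$ has uniformly bounded oscillation on unit balls. A uniform partition of unity gives a function $\psi$ with $\psi-\log a$ bounded and $\nabla\psi\in C_b^\infty$ with respect to $g$. By (3), $\widetilde K=e^\psi Ke^{-\psi}$ is the time-one map of an admissible equation for $g$. Equation (4) becomes

$$K'=a_1\widetilde Kc_1,\qquad a_1=ae^{-\psi},\qquad c_1=e^\psi c\,\frac{d\mathrm{vol}_{g'}}{d\mathrm{vol}_g}.$$

Both $a_1$ and $c_1$ are smooth and $\asymp1$, and the two $L^2$ norms are equivalent. Therefore

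$$\|\widetilde K(c_1z)\|\le C\|K'z\|\qquad\text{for all }z\in L^2.\tag{10}$$

Suppose $|\xi|_{g'}>|\xi|_g$ for a covector $\xi$ at some point. In coordinates centered there, let

$$f=r^{d/4}\chi(\sqrt r\,x)\,e^{ir\xi\cdot x},\qquad0\ne\chi\in C_c^\infty,\qquad r\to\infty.$$

This is a packet for $g$ with $\mu=r^2|\xi|_g^2/2$. It is also a packet for $g'$ with $\mu'=r^2|\xi|_{g'}^2/2$. In both cases the error is $O(r^{3/2})$.

Choose $\delta$ so that $(1-\delta)\mu'/\mu>1$. Lemma B.2(b) gives $z=f+o(1)$ with $\|K'z\|\le Ce^{-(1-\delta)\mu'}$. Since $\langle c_1z,f\rangle$ is bounded away from zero, Lemma B.2(a) gives $\|\widetilde K(c_1z)\|\ge e^{-(1+o(1))\mu}$. This contradicts (10).

Thus $|\xi|_{g'}\le|\xi|_g$ for all covectors. Exchanging the references gives equality. ∎

## C Identification of Hyperbolic Paths

We prove Theorem 4.3. By Theorem 4.1, $g=g'$. After rescaling length and time, the curvature is $-1$. The length of the time interval plays no role, and we keep writing it as $[0,1]$.

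### C.1 Gauge and frame

Apply (3) to the primed equation with

$$\psi_t=\log a-\int_t^1(\Phi'_s-\Phi_s)\,ds.$$

Lemma B.3 shows that this gauge is allowed. After the change,

$$\Phi'=\Phi,\qquad K'=Km,\qquad\log m\in C_b^\infty,\tag{11}$$

where $m=ce^{\psi_0}$ acts by multiplication. Put $\Gamma=X'-X$. Since $\partial_t\Gamma=E'-E$, the field $\Gamma$ is analytic in $t$ at each point.

It suffices to show that $\Gamma=0$, because the two equations then coincide. If $\Gamma\ne0$, there are $n\ge0$ and a nonzero field $\Gamma_*\in C_b^\infty$ such that

$$\Gamma_t=(1-t)^n\Gamma_*+O((1-t)^{n+1})\qquad\text{in every }C_b^j.\tag{12}$$

Choose any upper half-space model, with coordinates $(x_1,\dots,x_{d-1},y)$. Its orthonormal frame is $e_0=y\partial_y$ and $e_i=y\partial_{x_i}$. It satisfies

$$[e_0,e_i]=e_i,\qquad\nabla_{e_i}e_0=-e_i,\qquad\Delta=e_0^2+\sum_{i\ge1}e_i^2-(d-1)e_0.$$

Write $e^\alpha=e_0^{\alpha_0}\cdots e_{d-1}^{\alpha_{d-1}}$ and $h(\alpha)=\alpha_1+\dots+\alpha_{d-1}$. These monomials define the usual $C_b^j$ norms. Let $\Theta_s(x,y)=(x,e^sy)$ be the flow of $e_0$. Then

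$$e^\alpha e_0=(e_0-h(\alpha))e^\alpha,\qquad e^\alpha(f\circ\Theta_s)=e^{-h(\alpha)s}(e^\alpha f)\circ\Theta_s.\tag{13}$$

### C.2 Estimates uniform in the speed

**Lemma C.1.** *Let $v\ge1$ and let $u=U(t,0)(my^v)$, where $\log m\in C_b^\infty$. Define $p$ by*

$$\nabla\log u+X=ve_0+p.$$

*Then every spatial $C_b^j$ norm of $p$ is bounded uniformly in $t$ and $v$.*

*Proof.* Put $X^0=\langle X,e_0\rangle$ and

$$w(t,z)=v\int_0^tX^0(t-\tau,\Theta_{v\tau}z)\,d\tau.$$

Then $\partial_tw=ve_0w+vX^0$ and $w(0)=0$.

If $h(\alpha)\ge1$, equation (13) gives $|e^\alpha w|\le Cv\int_0^\infty e^{-v\tau}d\tau=C$. For derivatives involving only $e_0$, use

$$v(e_0F)(t-\tau,\Theta_{v\tau}z)=\frac d{d\tau}\big[F(t-\tau,\Theta_{v\tau}z)\big]+(\partial_tF)(t-\tau,\Theta_{v\tau}z)$$

with $F=e_0^{j-1}X^0$. This bounds $e_0^jw$ for every $j\ge1$. Thus $Y=X+\nabla w$ is uniformly bounded in every $C_b^j$.

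Write $u=y^v\exp\{\frac12(v^2-(d-1)v)t+w\}\rho$. By (2),

$$\partial_t\rho=\tfrac12\Delta\rho+(ve_0+Y)\cdot\nabla\rho+R_2\rho,\qquad\rho(0)=m,$$

where $R_2=\frac12\operatorname{div}Y+\frac12|Y|^2+\Phi$ is uniformly bounded in every $C_b^j$. For each fixed $v$, uniqueness identifies $\rho$ with the bounded solution, and all its derivatives are bounded. The maximum principle gives $\rho\asymp1$ uniformly in $v$.

Let $\mathbf r=(e^\alpha\rho)_{|\alpha|\le j}$. Differentiate the equation for $\rho$. By (13), the only commutator terms proportional to $v$ are the damping terms $-vh(\alpha)e^\alpha\rho$. All other commutator terms are bounded by $C(|\mathbf r|+|\nabla\mathbf r|)$. Consequently,

$$\big(\partial_t-\tfrac12\Delta-(ve_0+Y)\cdot\nabla\big)|\mathbf r|^2\le-|\nabla\mathbf r|^2+C|\mathbf r|(|\mathbf r|+|\nabla\mathbf r|)\le C'|\mathbf r|^2,$$

with $C'$ independent of $v$. The maximum principle bounds $\mathbf r$ uniformly. Since $p=Y+\nabla\log\rho$, the lemma follows. ∎

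### C.3 Contraction along horospheres

Take $u=U(t,0)(my^v)$ and $u'=U'(t,0)y^v$, with associated fields $p,p'$. The identity $K'=Km$ is an identity of positive kernels, so $u(1)=u'(1)$.

Thus $\phi=\log(u'/u)$ vanishes at $t=1$. Its gradient $p'-p-\Gamma$ is uniformly bounded in every $C_b^j$. Put $\bar p=(p+p')/2$. Subtracting the two versions of (2) and using $\Phi'=\Phi$ gives

$$\partial_t\phi=\tfrac12\operatorname{div}(\nabla\phi+\Gamma)+\langle ve_0+\bar p,\nabla\phi+\Gamma\rangle.$$

Define $F(T,z)=v^n\phi(1-T/v,z)$ for $0\le T\le v$, and let $\zeta=\langle\Gamma_*,e_0\rangle$. By (12),

$$(\partial_T+e_0)F=-T^n\zeta+\mathcal R,\qquad F(0)=0,\tag{14}$$

where

$$\|\mathcal R(T)\|_{C^j}\le\frac{C_j}v\Big(\|\nabla F(T)\|_{C^{j+1}}+(1+T)^{n+1}\Big).\tag{15}$$

Set

$$N_j=\sup_{0\le T\le v}e^{-T/2}\max_{1\le|\alpha|\le j}\|e^\alpha F(T)\|_\infty.$$

Lemma C.1 gives $\|e^\alpha F(T)\|_\infty\le C_\alpha v^n$ for $|\alpha|\ge1$, and hence $N_j\le C_jv^n$. We improve this to a bound independent of $v$.

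By (13) and (14),

$$(\partial_T+e_0-h(\alpha))\,e^\alpha F=e^\alpha(-T^n\zeta+\mathcal R).$$

If $h(\alpha)=0$, integrate along the flow of $e_0$ starting at $T=0$. For $1\le|\alpha|\le j$, estimate (15) gives

$$|e^\alpha F(T)|\le C_je^{T/2}(1+N_{j+2}/v).$$

If $h=h(\alpha)\ge1$, integrate from $T=v$ instead:

$$\begin{aligned}e^\alpha F(T,z)={}&e^{-h(v-T)}(e^\alpha F)(v,\Theta_{v-T}z)\\&+\int_T^ve^{-h(s-T)}\big(s^ne^\alpha\zeta-e^\alpha\mathcal R\big)(s,\Theta_{s-T}z)\,ds.\end{aligned}\tag{16}$$

The first term is at most $Cv^ne^{-v/2}e^{T/2}$. Since $h>1/2$, the integral is at most $C_je^{T/2}(1+N_{j+2}/v)$. Both cases together give

$$N_j\le C_j(1+N_{j+2}/v).$$

Iterating $n$ times and using $N_{j+2n}\le Cv^n$ shows that each $N_j$ is bounded independently of $v$.

Now take $e^\alpha=e_i$ with $i\ge1$, and $T=0$, in (16). The left side is zero. The first term on the right tends to zero, and the contribution of $\mathcal R$ is $O(1/v)$. Letting $v\to\infty$ yields

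$$\int_0^\infty s^ne^{-s}(e_i\zeta)(\Theta_sz)\,ds=0\qquad\text{for every }z.$$

Replace $z$ by $\Theta_rz$ and change variables. Then

$$\int_r^\infty(s-r)^ne^{-s}(e_i\zeta)(\Theta_sz)\,ds=0\qquad\text{for every }r.$$

Differentiating $n+1$ times in $r$ gives $e_i\zeta=0$. Since $\nabla_{e_i}e_0=-e_i$, this reads

$$\langle\nabla_{e_i}\Gamma_*,e_0\rangle=\langle\Gamma_*,e_i\rangle.$$

The half-space model was arbitrary, and every orthonormal pair $(e,\nu)$ at every point is $(e_1,e_0)$ in some model. Hence $\langle\nabla_e\Gamma_*,\nu\rangle=\langle\Gamma_*,e\rangle$ for all such pairs. Replacing $\nu$ by $-\nu$ gives $\langle\Gamma_*,e\rangle=0$. As $d\ge2$, every unit vector $e$ occurs, so $\Gamma_*=0$. This contradicts (12).

The original equations therefore differ by a gauge transformation and have the same pinned laws. Their couplings also agree, so $P=P'$. ∎

## D Identification of Gradient References

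We prove Theorem 4.4. By Theorem 4.1, $g=g'$. Bounded gauge transformations remove both drifts and give

$$\partial_tu+Hu=\Phi u,\qquad\partial_tu'+Hu'=\Phi'u'.$$

Here $\Phi,\Phi'\in C_b^\infty$, and their gradients $E,E'$ are analytic in time.

By the Feynman–Kac formula, both kernels are comparable to the Brownian kernel on all of $M\times M$. Thus $K'=aKc$ with $a\asymp1$ and $c\asymp1$.

For $\mu>0$, put $D=(H-\mu)/\sqrt\mu$. Let $\Pi_I$ be the spectral projection of $D$ on an interval $I$.

### D.1 Two lemmas

**Lemma D.1 (Detection of nonconstant functions).** *Let $w$ be real, smooth, and bounded. Suppose $\|\Pi_Iw\Pi_J\|\to0$ as $\mu\to\infty$ whenever the compact interval $I$ lies strictly to the left of the compact interval $J$. Then $w$ is constant.*

*Proof.* Suppose not. On some small open set, choose a smooth distance function $\varphi$ with $|\nabla\varphi|=1$ and $\langle\nabla w,\nabla\varphi\rangle>0$. Let $f=\chi e^{i\sqrt{2\mu}\varphi}$, where $\chi\ne0$ is a real cutoff supported there. Direct differentiation gives $\|Df\|+\|D^2f\|=O(1)$ and

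$$\langle wf,Df\rangle-\langle wDf,f\rangle\longrightarrow-i\sqrt2\int\chi^2\langle\nabla w,\nabla\varphi\rangle\,d\mathrm{vol}\ne0.\tag{17}$$

Replacing $f$ by $\Pi_{[-r,r)}f$ changes the left side by $O(1/r)$. Replacing $D$ by its rounding down to a multiple of $\eta$ changes it by $O(\eta)$. What remains is the finite sum

$$\sum_{j,l}(l-j)\eta\,\langle wf_j,f_l\rangle,\qquad f_j=\Pi_{[j\eta,(j+1)\eta)}\Pi_{[-r,r)}f.$$

The terms with $|j-l|\le1$ total $O(\eta)$. The other terms tend to zero, by the hypothesis and its adjoint. Taking $r$ large and $\eta$ small contradicts (17). ∎

**Lemma D.2 (Exponential solutions).** *For every real $\nu$ and every $f\in L^2$, the equation $\partial_tu+Hu=\Phi u$ has a solution with*

$$\sup_{0\le t\le1}e^{\nu t}\|u(t)-e^{-tH}f\|\le C\Big(\int_0^1e^{2\nu t}\|e^{-tH}f\|^2dt\Big)^{1/2},$$

*where $C$ depends only on $\sup|\Phi|$.*

*Proof.* Let $\varphi(t)=\nu t-\kappa t^2/2$ with $\kappa>0$. For each spectral value $\lambda$ of $H$, let $t_\lambda$ maximize $\varphi(t)-\lambda t$ on $[0,1]$. In the spectral representation of $H$, define a right inverse of $\partial_t+H$ by

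$$(\mathcal SF)(t,\lambda)=\int_{t_\lambda}^te^{-\lambda(t-s)}F(s,\lambda)\,ds.$$

By concavity, the kernel of $e^\varphi\mathcal Se^{-\varphi}$ is bounded in absolute value by $e^{-\kappa(t-s)^2/2}$. Its norm on $L^2_tL^2_x$ is therefore at most $\sqrt{2\pi/\kappa}$. Its norm from $L^2_tL^2_x$ to $C_tL^2_x$ is at most $(\pi/\kappa)^{1/4}$.

Choose $\kappa$ so that $\sqrt{2\pi/\kappa}\,\sup|\Phi|\le1/2$. The equation $u=e^{-tH}f+\mathcal S(\Phi u)$ is then solved by contraction in the weighted space. The second norm bound and $e^{\varphi(t)}\asymp e^{\nu t}$ give the estimate. ∎

### D.2 Proof of Theorem 4.4

Fix compact intervals $I,J$ with gap $\delta=\inf J-\sup I>0$. Take unit vectors $f\in\operatorname{ran}\Pi_J$ and $h\in\operatorname{ran}\Pi_I$, and put

$$\nu_1=\mu+\sqrt\mu\,(\sup I+\delta/3),\qquad\nu_2=\mu+\sqrt\mu\,(\inf J-\delta/3).$$

Apply Lemma D.2 to the primed equation, and to the unprimed equation in reversed time. We obtain a primed solution $u'$ and a solution $z$ of $-\partial_tz+Hz=\Phi z$ such that

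$$\|u'(t)-e^{-tH}f\|\le C\mu^{-1/4}e^{-\nu_2t},\qquad\|z(t)-e^{tH}h\|\le C\mu^{-1/4}e^{\nu_1t}.\tag{18}$$

In particular, $\|u'(t)\|\|z(t)\|\le Ce^{-\delta\sqrt\mu\,t/3}$. All constants are uniform in $f$ and $h$.

*Step 1: the endpoint weight.* Since $z(0)=K^*z(1)$ and $K'=aKc$,

$$\langle cu'(0),z(0)\rangle=\langle a^{-1}u'(1),z(1)\rangle=O(e^{-\delta\sqrt\mu/3}).$$

By (18), $\|\Pi_Ic\Pi_J\|\to0$. Lemma D.1 shows that $c$ is constant. Hence $\langle u',z\rangle$ is exponentially small at both ends of the interval. Integrating its time derivative gives

$$\int_0^1\langle(\Phi'-\Phi)u',z\rangle\,dt=O(e^{-\delta\sqrt\mu/3}).\tag{19}$$

*Step 2: the Taylor coefficients.* Suppose some Taylor coefficient of $\Phi'-\Phi$ at $t=0$ is nonconstant in space. Let the first such coefficient be $w$, of order $n$.

Subtract the preceding polynomial in $t$ from $\Phi'$. This only multiplies $K'$ by a constant, so (18) and (19) remain available. Now $\Phi'-\Phi=t^nw+O(t^{n+1})$ uniformly on $M$.

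Multiply (19) by $\mu^{(n+1)/2}$, substitute $\tau=\sqrt\mu\,t$, and use (18). This gives

$$\int_0^\infty\tau^n\langle we^{-\tau D}f,e^{\tau D}h\rangle\,d\tau=o(1),\tag{20}$$

uniformly in $f$ and $h$.

Suppose that $I$ and $J$ have length at most $\eta\le\delta/(4(n+1))$, and put $B_\mu=\|\Pi_Iw\Pi_J\|$. The spectral theorem gives

$$\big|e^{\delta\tau}\langle we^{-\tau D}f,e^{\tau D}h\rangle-\langle wf,h\rangle\big|\le2\eta\tau B_\mu.$$

Insert this into (20) and take the supremum over $f$ and $h$:

$$B_\mu\le\frac{2\eta(n+1)}\delta B_\mu+o(1)\le\tfrac12B_\mu+o(1).$$

Thus $B_\mu\to0$. Arbitrary separated compact intervals can be divided into finitely many such short intervals. Lemma D.1 therefore makes $w$ constant, a contradiction.

It follows that $\nabla(\Phi'-\Phi)$ vanishes to infinite order at $t=0$. By analyticity it vanishes identically, so $\Phi'-\Phi$ depends only on time. The equations differ by a gauge transformation and have the same pinned laws. Equality of the couplings gives $P=P'$. ∎
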